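\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hs}{\mathcal{H}_*}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{When Is Effective Descent Enough for Perfect Fitting?\\
A Sharp Threshold and the Exact Oscillatory Region}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lei et al.\ describe local training in federated optimization by one condition: whatever optimizer it runs, a client shrinks the distance to its own optimum by a factor $\sigma$. We determine what a server can achieve from this condition. Suppose the clients have convex sets of optima, with heterogeneity $\Hs$ and regularity constant $\mu$, and measure descent toward the nearest optimum. We prove three results:
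1) for $\sigma<\mu$, the minimax radius of the oscillatory region, over servers that see the average reply, is exactly $\sigma\sqrt{\Hs}/(\mu\sqrt{\mu^2-\sigma^2})$;
2) Nesterov momentum at the server reaches this same region at an accelerated rate, and when a perfect fit exists and $\mu\le1/2$, its $O((\mu-\sigma)^{-1}\log(1/\varepsilon))$ rounds are optimal, even among randomized servers that query each client separately; and
3) for $\sigma>\mu$, every server may need exponentially many rounds in the dimension to get one percent closer to a perfect fit.
The analysis also shows that, on every smooth strongly convex function, Nesterov's method can accelerate while its last iterate attains exactly the smallest possible error floor under bounded gradient errors.
\end{abstract}

\section{Introduction}

In federated optimization, $n$ clients with losses $f_1,\dots,f_n$ train a single model:
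\begin{equation}
\min_{x\in\R^d}F(x),\qquad F(x)=\frac1n\sum_{i=1}^n f_i(x).
\end{equation}
A \emph{perfect fit} is a model that minimizes all the $f_i$ at once. Lei et al.~\cite{lei} explain the failure to find one through two quantities. The first is the variance $\mathcal H$ of the clients' local optima. The second is the factor $\sigma$ by which local training shrinks a client's distance to its optimum. Their \emph{effective descent} condition involves no gradients or learning rates, so it lets every client run a different optimizer. From a single-round identity, they argue that the global model ends up in an \emph{oscillatory region} around the center of the optima, and that server momentum can help.

We ask what the best possible server can guarantee over many rounds, if effective descent is all it knows about local training. The question is most pointed for overparameterized models. There each client has a whole set of optima, the sets intersect, and the obstruction to perfect fitting identified in~\cite{lei} is absent. Is effective descent then enough to find a perfect fit?

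The answer depends on how $\sigma$ compares with a regularity constant $\mu$ of the optimal sets. For two crossing lines, $\mu$ is the sine of half the angle between them. The closest earlier results are sufficient conditions. Inexact projection and proximal methods converge when their relative error is small enough~\cite{llm,kruger,li}, and subgradient methods tolerate errors below the sharpness constant~\cite{nedic}. Unaccelerated convergence for $\sigma<\mu$ is therefore expected, and we include it as a baseline. To our knowledge, the lower bounds are new, as is acceleration with no loss in either the threshold or the radius. Appendix~\ref{app:related} gives a fuller comparison.

\subsection{Theoretical conclusions}

Let $\Hs$ be the smallest variance of a choice of one optimum per client. For $\sigma<\mu$, put
\begin{equation}\label{eq:R}
R=\frac{\sigma\sqrt{\Hs}}{\mu\sqrt{\mu^2-\sigma^2}}.
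\end{equation}

\begin{itemize}
\item \textbf{Exact Oscillatory Region (Theorems~\ref{thm:radius} and~\ref{thm:fedavg})}: FedAvg approaches the region of radius $R$, and no server that sees only the average reply can guarantee a smaller one.

\item \textbf{Threshold for Perfect Fitting (Theorem~\ref{thm:radius})}: If $\sigma>\mu$, no server can guarantee progress in $e^{o(d)}$ rounds, even when a perfect fit exists.

\item \textbf{Value of Client-Specific Queries (Theorems~\ref{thm:radius} and~\ref{thm:specific})}: For affine optimal sets in high dimension, querying the clients separately multiplies the minimax radius by exactly $\sqrt{1-\mu^2}$.

\item \textbf{Optimality of Server Momentum (Theorems~\ref{thm:rounds} and~\ref{thm:momentum})}: A momentum parameter that depends only on $\mu$ improves the linear rate from order $\mu(\mu-\sigma)$ to order $\mu-\sigma$, and the radius stays equal to $R$. For $\mu\le1/2$, no server has a rate of better order.
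\end{itemize}

\subsection{Research Setting for Two Classes of Servers}

\begin{algorithm}[ht]
\caption{Federated averaging with server momentum}\label{alg}
\textbf{Input}: Initial model $x_0$; momentum $\beta\in[0,1)$; number of rounds $T$.
\begin{algorithmic}[1]
\STATE $y_{-1}=y_0=x_0$
\FOR{$t=0,\dots,T-1$}
\STATE Broadcast $x_t=y_t+\beta(y_t-y_{t-1})$.
\STATE Each client $i$ trains from $x_t$ by any method and replies with $x^t_{i,K}$.
\STATE $y_{t+1}=\frac1n\sum_i x^t_{i,K}$
\ENDFOR
\STATE \textbf{return} $y_T$
\end{algorithmic}
\end{algorithm}

All clients take part in every round. Servers may be randomized, may use the whole history, and know $\mu$, $\sigma$ and $\Hs$.

\subsubsection{Averaging servers}
An \emph{averaging server} broadcasts one model per round and observes the average of the replies. Algorithm~\ref{alg} is an example, and $\beta=0$ gives FedAvg. The server-adaptive methods discussed in~\cite{lei}, with equal weights, also belong to this class.

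\subsubsection{General servers}
A \emph{general server} may send a different model to each client, and it observes every reply. It can therefore reweight the replies, aggregate them robustly, or add corrections computed from earlier replies. It cannot change the problem that a client solves, so methods that modify the local loss are outside our model.

\section{Basic Assumptions on Sets of Local Optimal Points}

Let $C_i=\arg\min f_i$. The losses enter only through these sets.

\begin{assumption}[Sets of Local Optimal Points]\label{as:sets}
Each $C_i$ is nonempty, closed and convex, and the function $\Phi(x)=\frac1n\sum_i\dist(x,C_i)^2$ attains its minimum.
\end{assumption}

Write $x_i^*(x)$ for the point of $C_i$ nearest to $x$, and $g(x)=x-\frac1n\sum_i x_i^*(x)$. Then $\Phi$ is convex and $\nabla\Phi=2g$. Minimizing $\frac1n\sum_i\|x-a_i\|^2$ over $x$ and $a_i\in C_i$ in either order shows that $\min\Phi=\Hs$. Let $P$ be the projection onto $X^*=\arg\min\Phi$, and put
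\[
\Psi(x)=\Phi(x)-\Hs,\qquad D(x)=\|x-Px\|.
\]
If every client has a unique optimum, then $X^*$ is the center of these optima and $\Hs$ is the heterogeneity $\mathcal H$ of~\cite{lei}. If a perfect fit exists, then $\Hs=0$ and $X^*$ is the set of perfect fits.

\begin{assumption}[Effective Descent]\label{as:descent}
For a fixed $\sigma\in[0,1]$, every reply $x'$ of client $i$ to a model $x$ satisfies
\[
\|x'-x_i^*(x)\|\le\sigma\|x-x_i^*(x)\|.
\]
The replies are otherwise arbitrary and may change from round to round.
\end{assumption}

In~\cite{lei}, the reference point is the optimum that the client reaches from $x$. We take the nearest one. The two agree when the optimum is unique, and also for gradient descent on least squares. For other optimizers, $\sigma$ also accounts for the optimizer's implicit bias.

\begin{assumption}[Regularity]\label{as:reg}
For a fixed $\mu\in(0,1]$ and all $x$,
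\[
2\ip{g(x)}{x-Px}\ge\Psi(x)+\mu^2D(x)^2 .
\]
\end{assumption}

This is quasi-strong convexity~\cite{necoara} of $\Phi$. The following elementary lemma shows that it reduces to familiar conditions in the main cases.

\begin{lemma}\label{lem:reg}
Assumption~\ref{as:reg} implies $\mu^2D^2\le\Psi\le\|g\|^2/\mu^2$. Moreover:
\begin{enumerate}
\item[(a)] If the $C_i$ are affine, it holds whenever $\mu^2$ is at most the least positive eigenvalue of $M$, the average of the orthogonal projectors onto their normal spaces. For unique optima, it holds with $\mu=1$.
\item[(b)] If a perfect fit exists, it is equivalent to linear regularity~\cite{bb} in the form $\Phi\ge\mu^2D^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $h=x-Px$ and $\varphi(s)=\Psi(Px+sh)$. For $0<s\le1$, the point $Px+sh$ projects to $Px$, so the assumption gives $(\varphi(s)/s)'\ge\mu^2\|h\|^2$. Since $\varphi\ge0$, integration gives $\Psi(x)\ge\mu^2\|h\|^2$. Also $\Psi\le2\ip gh-\mu^2\|h\|^2\le\|g\|^2/\mu^2$.

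In (a), we have $g=Mh$, $\Psi=\ip{h}{Mh}$ and $h\perp\ker M$. In (b), $Px\in C_i$ gives $\ip{x-x_i^*(x)}{h}\ge\dist(x,C_i)^2$, so $2\ip gh\ge2\Phi$. Thus $\Phi\ge\mu^2D^2$ implies the assumption, and the converse was just shown.
\end{proof}

We use two further facts. Bounding $\dist(y,C_i)$ by $\|y-x_i^*(x)\|$ gives
\begin{equation}\label{eq:smooth}
\Psi(y)\le\Psi(x)+2\ip{g(x)}{y-x}+\|y-x\|^2 .
\end{equation}
Next, write the average reply to $x$ as $x-G$, so that $G$ is the pseudo-gradient. By Assumption~\ref{as:descent}, $\|G-g(x)\|\le\frac\sigma n\sum_i\dist(x,C_i)\le\sigma\sqrt{\Phi(x)}$. For $\sigma<\mu$, this reads
\begin{equation}\label{eq:error}
G=g(x)+e,\qquad \|e\|^2\le\sigma^2\Psi(x)+\mu^2\lambda R^2,\qquad\text{where }\lambda=\mu^2-\sigma^2 .
\end{equation}

An \emph{instance} consists of sets and reply rules that satisfy the three assumptions.

\section{Lower Bounds from Effective Descent}

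All instances in this section have affine optimal sets, so the losses can be taken to be least-squares losses. The initial model is $x_0=0$, and $\hat x$ is the server's output. Probabilities are over the instance and the server's randomness.

\begin{theorem}[Lower Bound on the Radius]\label{thm:radius}
\leavevmode
\begin{enumerate}
\item[(a)] Let $0<\sigma<\mu\le1$ and $\Hs>0$. There are two instances such that every averaging server, with any number of rounds, has $\mathbb E\,D(\hat x)\ge R$ on one of them.
\item[(b)] Let $\mu\in(0,1)$, $\sigma\in(0,1]$, $\Hs\ge0$ and $r>0$ satisfy
\begin{equation}\label{eq:cond}
\mu^2(\mu^2-\sigma^2)\,r^2<\sigma^2(1-\mu^2)\,\Hs .
\end{equation}
For every $\varepsilon\in(0,1)$ there is $c_0>0$ with the following property. For all large $d$, there is a random instance in $\R^d$ with $D(x_0)=r$ on which every general server that uses at most $e^{c_0d}$ rounds has $D(\hat x)\ge(1-\varepsilon)r$ with probability at least $1-e^{-c_0d}$.
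\end{enumerate}
The number of clients depends only on $\mu$, and it is two if $\mu^2\le1/2$.
\end{theorem}

\begin{proof}
Suppose first that $\mu<1$. Let $c=\sqrt{1-\mu^2}$ and $\ell=\lceil\mu^2/c^2\rceil$, and write $x=(u,v,w)\in\R\times\R^\ell\times\R^\ell$. For each of the $2\ell$ signed coordinate vectors $\xi\in\R^\ell$, take a client whose optimal set is the line
\begin{equation}\label{eq:lines}
C_\xi=(r,0,\sqrt{\Hs}\,\xi)+\R\,t_\xi,\qquad t_\xi=(c,\mu\xi,0).
\end{equation}
Averaging the squared distances gives
\[
\Phi(x)=\Hs+\mu^2(u-r)^2+(1-\mu^2/\ell)\|v\|^2+\|w\|^2 .
\]
Hence $X^*=\{(r,0,0)\}$, and Assumption~\ref{as:reg} holds because $1-\mu^2/\ell\ge\mu^2$.

(a) Take the two instances $r=\pm R$. The mean distance $\bar d(x)=\frac1n\sum_\xi\dist(x,C_\xi)$ is convex and is even in $(v,w)$. Therefore
\[
\bar d(x)\ge\bar d(u,0,0)=\sqrt{\Hs+\mu^2(u-r)^2}.
\]
Let $e=(\lambda r-\sigma^2(u-r),0,0)$. By Cauchy--Schwarz and~\eqref{eq:R},
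\[
\|e\|^2\le\Big(\frac{\lambda^2R^2}{\Hs}+\frac{\sigma^4}{\mu^2}\Big)\big(\Hs+\mu^2(u-r)^2\big)\le\sigma^2\bar d(x)^2 .
\]
So client $\xi$ may reply with $x_\xi^*(x)-e\dist(x,C_\xi)/\bar d(x)$. The pseudo-gradient is then
\[
G=g(x)+e=\big(\lambda u,\ (1-\mu^2/\ell)v,\ w\big),
\]
which does not depend on $r$. The output has the same law in both instances, while their targets are $2R$ apart. The triangle inequality gives the claim. For $\mu=1$, apply the same argument to the two points $(r,\pm\sqrt{\Hs})$ in the $(u,w)$-plane.

(b) The line $C_\xi$ contains $b_\xi=(0,-\mu r\xi/c,\sqrt{\Hs}\,\xi)$. Let $V$ be the span of these points. Since $V\subseteq\{u=0\}$, we have $D\ge r$ on $V$. For $\xi'\ne\pm\xi$, the vector $b_{\xi'}$ is orthogonal to both $b_\xi$ and $t_\xi$. So the projection of $t_\xi$ onto $V$ has length
\[
\sigma'=\frac{|\ip{t_\xi}{b_\xi}|}{\|b_\xi\|}=\frac{\mu^2r}{\sqrt{\mu^2r^2+c^2\Hs}},
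\]
and~\eqref{eq:cond} says precisely that $\sigma'<\sigma$.

Let $x\in V$ with $x\neq b_\xi$. The points $x$, $x^*_\xi(x)$ and $b_\xi$ form a right triangle whose hypotenuse lies in $V$. Its leg along $C_\xi$ has length $|\ip{x-b_\xi}{t_\xi}|\le\sigma'\|x-b_\xi\|$. The altitude to the hypotenuse is the product of the legs divided by the hypotenuse, so
\[
\dist(x_\xi^*(x),V)\le\sigma'\dist(x,C_\xi).
\]
This also holds for $x=b_\xi$. Thus the clients can answer every query in $V$ without leaving $V$. Lemma~\ref{lem:hide} in the appendix shows that, after a random embedding into $\R^d$, queries outside $V$ do not help. Applying it with all $V_t=V$ and with a small fixed $\omega$ proves (b).
\end{proof}

\begin{theorem}[Lower Bound on the Number of Rounds]\label{thm:rounds}
Let $0<\sigma<\mu\le1/2$ and $T\ge1$. In sufficiently high dimension, there is a random instance with two clients, a unique perfect fit and $\Phi(x_0)=1$, on which every general server that uses $T$ rounds has
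\[
\Phi(\hat x)\ge\tfrac12\,e^{-8(\mu-\sigma)T}
\]
with probability at least $0.99$.
\end{theorem}

\noindent\textbf{Proof idea:} Effective descent lets a client tilt its step away from the direction of the nearest optimum. With suitable tilts, everything the server learns is a polynomial in one normal operator. Its spectrum can be placed anywhere in the union of a small disk around $\mu^2$ and the interval $[\mu^2,1-\mu^2]$. The disk alone costs about $\mu/(\mu-\sigma)$ rounds per constant factor of progress, and the interval alone costs about $1/\mu$. An explicit conformal map shows that the two costs multiply. The proof is in Appendix~\ref{app:rounds}.

\subsection{Results Analysis}

For $\sigma<\mu$, condition~\eqref{eq:cond} is $r<\sqrt{1-\mu^2}\,R$. For $\sigma>\mu$, it holds for every $r$, even if $\Hs=0$. A perfect fit then exists and every client descends effectively in every round, yet no server can approach the fit in a subexponential number of rounds.

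The reason is visible in~\eqref{eq:lines}. Each client can shrink its distance by the factor $\mu$ without changing the coordinate $u$, whereas fitting all clients together requires changing $u$.

At $\sigma=\mu\le1/2$ there is still no dimension-free guarantee. For any $T$, this follows from Theorem~\ref{thm:rounds} with a slightly smaller value of $\sigma$.

\section{Convergence Theorems under Effective Descent}

This section matches the lower bounds. Throughout, Assumptions~\ref{as:sets}--\ref{as:reg} hold and $\sigma<\mu$.

\subsection{Theorem of FedAvg: Oscillatory Region and Role of Factors}

\begin{theorem}[FedAvg]\label{thm:fedavg}
Algorithm~\ref{alg} with $\beta=0$ satisfies
\[
D(y_t)^2\le\frac{\Psi(y_t)}{\mu^2}\le R^2+\frac{\Psi(x_0)}{\mu^2}\,(1-\mu^2+\sigma^2)^t .
\]
\end{theorem}

\begin{proof}
By~\eqref{eq:smooth}, \eqref{eq:error} and Lemma~\ref{lem:reg},
\[
\Psi(y_{t+1})\le\Psi(y_t)-\|g(y_t)\|^2+\|e\|^2\le(1-\lambda)\Psi(y_t)+\lambda\mu^2R^2 .
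\]
Iterating gives the claim.
\end{proof}

\subsubsection{Oscillatory Region and Heterogeneity}
The radius is attained: in the instances of Theorem~\ref{thm:radius}(a), the origin is a fixed point at distance $R$ from the target. For unique optima, $R=\sigma\sqrt{\mathcal H/(1-\sigma^2)}$. Lei et al.\ draw the region with radius half the mean distance between two optima, which does not depend on $\sigma$. For two clients their radius is $\sqrt{\mathcal H}$, so it equals the worst-case radius only at $\sigma=1/\sqrt2$.

\subsubsection{The Role of Regularity}
For $\mu\le1/2$, the rate in Theorem~\ref{thm:fedavg} has the right order for FedAvg. Take~\eqref{eq:lines} with $\Hs=0$ and $x=(u,0,0)$. All clients are at distance $\mu|u-r|$, so $G=(\mu(\mu-\sigma)(u-r),0,0)$ is allowed. Each round then multiplies $D$ by exactly $1-\mu(\mu-\sigma)$.

\subsection{Theorem of Client-Specific Queries}

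\begin{theorem}[General Servers]\label{thm:specific}
Suppose the $C_i$ are affine, and let $r>\sqrt{1-\mu^2}\,R$. There is a general server whose model satisfies $D\le r$ at all times after $O(\log(2+D(x_0)/r))$ rounds. The implied constant depends only on $\mu$, $\sigma$, $\Hs$ and $r$.
\end{theorem}

The proof is in Appendix~\ref{app:specific}. By Theorem~\ref{thm:radius}(b), the factor $\sqrt{1-\mu^2}$ is sharp. Separate access to the clients removes the oscillatory region when their optima are unique. When $\mu$ is small, it gains almost nothing.

\subsection{Theorem of Server Momentum}

\begin{theorem}[Acceleration with the Same Radius]\label{thm:momentum}
Algorithm~\ref{alg} with $\beta=\max\{0,1-3\mu\}$ satisfies
\begin{equation}\label{eq:main}
D(y_t)^2\le R^2+\frac{2\Psi(x_0)}{\mu^2}\Big(1-\frac{\mu-\sigma}{4}\Big)^t .
\end{equation}
If a perfect fit exists, then also $\Phi(y_t)\le32\,\Phi(x_0)\big(1-\frac{\mu-\sigma}4\big)^t$.
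\end{theorem}

\noindent\textbf{Proof idea:} Losing any constant factor in the treatment of the error would enlarge the radius and lower the threshold. We therefore combine an energy inequality with a distance inequality first. We then bound the error once, by an inequality that is tight at the stationary point of Theorem~\ref{thm:radius}(a). This shows that $D(y_t)^2-R^2$ obeys Nesterov's own scalar recursion for curvature $\mu^2-\sigma^2$, up to nonnegative terms that decay faster. Our choice of $\beta$ makes both roots of that recursion nonnegative, which permits a comparison argument. The proof is in Appendix~\ref{app:momentum}.

\medskip
Together with Theorem~\ref{thm:rounds}, this determines the complexity of perfect fitting.

\begin{corollary}[Round Complexity]\label{cor:complexity}
Let $0<\sigma<\mu\le1/2$ and $0<\varepsilon\le1/4$. Over instances of any dimension that have a perfect fit, the optimal number of rounds for reaching $\Phi(\hat x)\le\varepsilon\Phi(x_0)$ with probability at least $1/2$ is
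\[
\Theta\Big(\frac{\log(1/\varepsilon)}{\mu-\sigma}\Big),
\]
with absolute constants. This holds both for averaging servers and for general servers.
\end{corollary}

\noindent\textit{Role of local update rounds.} Suppose $K$ local steps give the factor $\sigma(K)$. A guarantee based on effective descent alone begins exactly when $\sigma(K)<\mu$. Once $\sigma(K)\le\mu/2$, further local work saves at most a constant factor in the worst-case number of rounds to a perfect fit. A particular optimizer can of course do better than this worst case.

\medskip
\noindent\textit{Role of momentum beyond federated optimization.} The proof of~\eqref{eq:main} uses only the convexity of $\Psi$, the identity $\nabla\Psi=2g$, Assumption~\ref{as:reg}, and the bounds~\eqref{eq:smooth} and~\eqref{eq:error} with some $R\ge0$. It therefore applies to ordinary inexact gradients.

\begin{corollary}[Optimal Error Floor at an Accelerated Rate]\label{cor:floor}
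Let $f$ be $L$-smooth and $\alpha$-strongly convex, with minimizer $x^*$. Run Nesterov's method with step $1/L$ and momentum $\max\{0,1-3\sqrt{\alpha/L}\}$, using gradients with arbitrary errors of norm at most $\delta$. The points $y_t$ obtained after each gradient step satisfy
\[
\|y_t-x^*\|^2\le\frac{\delta^2}{\alpha^2}+\frac{4\,(f(x_0)-f(x^*))}{\alpha}\Big(1-\frac14\sqrt{\frac\alpha L}\Big)^t .
\]
No method that uses such gradients can guarantee a distance below $\delta/\alpha$.
\end{corollary}

\begin{proof}
Take $\Psi=2(f-f(x^*))/L$, $g=\nabla f/L$, $\mu^2=\alpha/L$, $\sigma=0$ and $R=\delta/\alpha$. For the last claim, $\alpha x$ is an admissible inexact gradient of both functions $\frac\alpha2(x\pm\delta/\alpha)^2$ on $\R$.
\end{proof}

\appendix

\section{Related Work: Theoretical Perspectives on Inexact Local Training}\label{app:related}

\subsection{Inexact Projections and Federated Methods}

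The view of overparameterized FedAvg as a method of approximate parallel projections underlies FedExP~\cite{fedexp}. Lewis, Luke and Malick~\cite{llm} and Kruger and Thao~\cite{kruger} prove local linear convergence of inexact alternating projections. Their results allow nonconvex sets, which ours do not. Nedi\'c and Bertsekas~\cite{nedic} show that subgradient methods can converge exactly at a sharp minimum when the error is below the sharpness constant. For $\Hs=0$, our condition $\sigma<\mu$ is that condition applied to $\sqrt\Phi$.

The closest federated result is due to Li and Richt\'arik~\cite{li}. Their clients compute proximal points with a relative error of the form in Assumption~\ref{as:descent}. Under interpolation, they obtain exact convergence at an unaccelerated rate, provided the squared relative error is below a constant multiple of the inverse condition number. For convex optimal sets, our results give the sharp threshold, the optimal rate all the way up to it, and the exact radius without interpolation.

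Recent lower bounds concern other oracles. Novoselov et al.~\cite{novoselov} treat stochastic gradients under interpolation, and Sangsiri and Tao~\cite{sangsiri} treat client gradients with bounded adversarial perturbations.

\subsection{Acceleration with Errors and Lower-Bound Techniques}

Classical bounds for accelerated methods allow errors to accumulate~\cite{schmidt,devolder}, although acceleration survives sufficiently small relative errors~\cite{kornilov}. G\"urb\"uzbalaban~\cite{gurbuz} shows that momentum methods can combine acceleration with the best $\ell_2$ gain on quadratics, and bounds that gain for general strongly convex functions. Corollary~\ref{cor:floor} concerns persistent errors and the last iterate, and it has the optimal constant beyond quadratics. With exact gradients, acceleration by constant momentum without a unique minimizer is due to Aujol et al.~\cite{aujol}. Second-order recursions for squared distances go back at least to Alvarez and Attouch~\cite{alvarez}.

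Our lower bounds adapt two standard tools. One is the random embedding used against randomized algorithms, as in~\cite{woodworth}. The other is the link between polynomial iterations and conformal maps~\cite{dtt,azizian}.

\section{Proofs}

\subsection{Lemma on Hidden Subspaces}

\begin{lemma}\label{lem:hide}
Let affine sets $C_1,\dots,C_n\subseteq\R^k$ satisfy Assumption~\ref{as:reg}, and call their associated functions $\Phi_0$ and $D_0$. Let $\sigma'<\sigma\le1$, and let $V_0\subseteq\dots\subseteq V_T$ be linear subspaces such that
\[
\dist(x_i^*(z),V_{t+1})\le\sigma'\dist(z,C_i)\qquad\text{for all $i$, all $t<T$ and all $z\in V_t$}.
\]
Let $0<\omega\le(\sigma-\sigma')/2$, and let $U:\R^k\to\R^d$ be a uniformly random linear isometry. The sets $UC_i$ have the same $\Hs$ and satisfy Assumption~\ref{as:reg} with the same $\mu$. They admit replies satisfying Assumption~\ref{as:descent} under which every general server with $T$ rounds has
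\[
\Phi(\hat x)\ge\frac{\min_{V_T}\Phi_0}{1+\omega^2}\qquad\text{and}\qquad D(\hat x)^2\ge\frac{\min_{V_T}D_0^2}{1+\omega^2},
\]
except with probability at most $2k(nT+1)\exp\big(-(d-k)\omega^2/(8k)\big)$.
\end{lemma}

\begin{proof}
Let $\nu(x)$ be the distance from $x$ to the range of $U$. The point of $UC_i$ nearest to $x$ is $Ux_i^*(U^\top x)$, and
\begin{equation}\label{eq:pyth}
\dist(x,UC_i)^2=\dist(U^\top x,C_i)^2+\nu(x)^2 .
\end{equation}
So the embedding preserves $\Hs$ and only adds the eigenvalue $1$ to the matrix $M$ of Lemma~\ref{lem:reg}.

Let $\Pi_t$ be the orthogonal projector onto $V_t$, and put $\epsilon_t(x)=\|(I-\Pi_t)U^\top x\|$. Call $x$ \emph{$t$-good} if $\epsilon_t(x)\le\omega\nu(x)$. In round $t\in\{0,\dots,T-1\}$, define the \emph{ideal reply} of client $i$ to $x$ as
\[
U\,\Pi_{t+1}\,x_i^*(z),\qquad z=\Pi_tU^\top x .
\]
Projections and distance functions are $1$-Lipschitz. Hence, for $t$-good $x$, the distance from the ideal reply to $Ux_i^*(U^\top x)$ is at most
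\[
\sigma'\dist(z,C_i)+\epsilon_t(x)\le\sigma'\dist(U^\top x,C_i)+2\epsilon_t(x)\le\sigma\dist(x,UC_i).
\]
Let the clients give the ideal reply to good queries, and the exact nearest point to all others. These replies satisfy Assumption~\ref{as:descent}.

Now consider the run in which every reply is ideal, and regard the output as a query in round $T$. A query $x$ in round $t$ is determined by the server's randomness and the restriction $U|_{V_t}$. Condition on these, and let $x_\perp$ be the component of $x$ orthogonal to $UV_t$. For each vector $b$ in an orthonormal basis of $V_t^\perp$, the vector $Ub$ is uniform on the unit sphere of $(UV_t)^\perp$.

A coordinate of a uniform unit vector in $\R^N$ exceeds $s$ in absolute value with probability at most $2e^{-Ns^2/2}$~\cite[Lemma~2.2]{ball}. Apply this with $s=\omega/(2\sqrt k)$ and $N\ge d-k$. Except with probability $2k\exp(-(d-k)\omega^2/(8k))$, we get $\epsilon_t(x)\le\omega\|x_\perp\|/2$. Since $\|x_\perp\|^2=\epsilon_t(x)^2+\nu(x)^2$ and $\omega\le1$, this gives $\nu(x)\ge\|x_\perp\|/2$, so $x$ is $t$-good.

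Take a union bound over the $nT+1$ queries. When all of them are good, the actual run equals the ideal run. In that case put $z=\Pi_TU^\top\hat x\in V_T$. Since $\sqrt{\Phi_0}$ is $1$-Lipschitz, Cauchy--Schwarz and~\eqref{eq:pyth} give
\[
\sqrt{\Phi_0(z)}\le\sqrt{\Phi_0(U^\top\hat x)}+\omega\nu(\hat x)\le\sqrt{1+\omega^2}\,\sqrt{\Phi(\hat x)} .
\]
The same calculation applies to $D_0$.
\end{proof}

\subsection{Theorem on the Number of Rounds}\label{app:rounds}

We use the Bernstein--Walsh inequality~\cite[Theorem~5.5.7]{ransford} in the following form. Let $\Lambda\subset\mathbb C$ be compact. Suppose $\phi$ maps its complement in the Riemann sphere conformally onto the exterior of the closed unit disk and fixes $\infty$. Then every polynomial $p$ of degree at most $T$ satisfies $|p(z)|\le|\phi(z)|^T\max_\Lambda|p|$ for $z\notin\Lambda$.

\begin{proof}[Proof of Theorem~\ref{thm:rounds}]
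Since $8\sqrt2/3<4$, we can choose $\sigma'\in(0,\sigma)$ with $\frac{8\sqrt2}{3}(\mu-\sigma')\le4(\mu-\sigma)$. Put
\[
\tau=\frac{\sigma'}{\sqrt{1-\sigma'^2}},\qquad
\varrho=\frac{\tau\sqrt{1-\mu^2}}{\mu}\in(0,1),\qquad
\Lambda=\{z\in\mathbb C:|z-\mu^2|\le\varrho\mu^2\}\cup[\mu^2,1-\mu^2].
\]
The derivative of $s/\sqrt{1-s^2}$ is $(1-s^2)^{-3/2}$. Hence
\begin{equation}\label{eq:gap}
\mu(1-\varrho)=\sqrt{1-\mu^2}\,\Big(\frac{\mu}{\sqrt{1-\mu^2}}-\tau\Big)\le\frac{\mu-\sigma'}{1-\mu^2}\le\frac43(\mu-\sigma').
\end{equation}

\textit{Step 1: A polynomial inequality.}
The substitution $\zeta=(z-\mu^2)/(\varrho\mu^2)$ maps $\Lambda$ to the union of the closed unit disk and $[1,Z]$, where $Z=(1-2\mu^2)/(\varrho\mu^2)>1$. It sends $z=0$ to $-1/\varrho$. The map $\zeta\mapsto\zeta+\zeta^{-1}+2$ takes the complement of this union conformally onto the complement of an interval $[0,B]$ with $B\ge Z$. It sends $-1/\varrho$ to $-b$, where $b=(1-\varrho)^2/\varrho$.

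Composing with the exterior conformal map of $[0,B]$ gives a map $\phi$ for $\Lambda$ with $\cosh\log|\phi(0)|=1+2b/B$. Using $\cosh s\ge1+s^2/2$, $\mu\le1/2$ and~\eqref{eq:gap}, we obtain
\[
\log|\phi(0)|\le2\sqrt{b/Z}=\frac{2\mu(1-\varrho)}{\sqrt{1-2\mu^2}}\le4(\mu-\sigma).
\]

Give the complex polynomials of degree at most $T$ the maximum norm on $\Lambda$. By Bernstein--Walsh, the functional $p\mapsto e^{-4(\mu-\sigma)T}p(0)$ lies in the dual unit ball. The space is finite-dimensional, so this ball is the convex hull of the compact set of functionals $p\mapsto e^{\mathrm i\vartheta}p(z)$ with $z\in\Lambda$ and $\vartheta\in\R$. By Cauchy--Schwarz, there are therefore nodes $z_1,\dots,z_N\in\Lambda$ and positive weights $w_j$ with sum $1$ such that
\begin{equation}\label{eq:poly}
\sum_j w_j|p(z_j)|^2\ge e^{-8(\mu-\sigma)T}\qquad\text{whenever }\deg p\le T\text{ and }p(0)=1 .
\end{equation}

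\textit{Step 2: The two clients.}
Put $s_j=\mu$ if $z_j$ lies in the disk, and $s_j=\sqrt{z_j}$ otherwise. Put $c_j=\sqrt{1-s_j^2}$ and $u_j^*=\sqrt{w_j}/s_j$. In both cases,
\begin{equation}\label{eq:nodes}
s_j\ge\mu,\qquad c_j\ge\mu,\qquad |z_j-s_j^2|\le\tau s_jc_j .
\end{equation}
Regard $\mathbb C^N\times\mathbb C^N$ as a real Euclidean space with points $x=(u,v)$. Define
\[
\rho_j^\pm(x)=s_j(u_j-u_j^*)\pm c_jv_j,\qquad C_\pm=\{x:\rho^\pm_j(x)=0\text{ for all }j\}.
\]
The nearest point of $C_\pm$ is obtained by subtracting $\rho_j^\pm\cdot(s_j,\pm c_j)$ from each pair $(u_j,v_j)$. Thus $\dist(x,C_\pm)^2=\sum_j|\rho_j^\pm|^2$, and
\[
\Phi_0(x)=\sum_j\big(s_j^2|u_j-u_j^*|^2+c_j^2|v_j|^2\big).
\]
The unique perfect fit is $(u^*,0)$, and $\Phi_0(0)=1$. Assumption~\ref{as:reg} holds by~\eqref{eq:nodes} and Lemma~\ref{lem:reg}.

\textit{Step 3: The subspaces.}
Let $V_t$ consist of the points
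\[
u_j=u_j^*\big(1-p(z_j)\big),\qquad v_j=\frac{s_j}{c_j}\,u_j^*\,q(z_j),
\]
where $p$ and $q$ are polynomials of degree at most $t$ with $p(0)=1$. These are nested linear subspaces. Given $x\in V_t$, define $x'$ by subtracting from each pair $(u_j,v_j)$ the vector
\[
(1-\sigma'^2)\,\rho_j^\pm\Big(\frac{z_j}{s_j},\ \pm\frac{1-z_j}{c_j}\Big)
=(1-\sigma'^2)\,\rho_j^\pm\Big[(s_j,\pm c_j)+\frac{z_j-s_j^2}{s_jc_j}\,(c_j,\mp s_j)\Big].
\]
We have $\rho_j^\pm=s_ju_j^*\,(-p\pm q)(z_j)$, so the left side shows that $x'\in V_{t+1}$. The vectors $(s_j,\pm c_j)$ and $(c_j,\mp s_j)$ are orthonormal, so the right side and~\eqref{eq:nodes} show that
\[
\|x'-x_\pm^*(x)\|^2\le\big(\sigma'^4+(1-\sigma'^2)^2\tau^2\big)\sum_j|\rho_j^\pm|^2=\sigma'^2\dist(x,C_\pm)^2 .
\]
By~\eqref{eq:poly}, $\min_{V_T}\Phi_0\ge e^{-8(\mu-\sigma)T}$. Lemma~\ref{lem:hide}, with $\omega=(\sigma-\sigma')/2$ and $d$ large, completes the proof.
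\end{proof}

\subsection{Theorem of Client-Specific Queries}\label{app:specific}

\begin{proof}[Proof of Theorem~\ref{thm:specific}]
Let $\tau=\sigma/\sqrt{1-\sigma^2}$. Starting from its model $x$, the server spends $J$ rounds sending each client's latest reply back to that client.

Suppose a query is at distance $a$ from $C_i$, the reply is at distance $a'$, and their projections onto $C_i$ are at distance $b$ from each other. Since $C_i$ is affine, $a'^2+b^2\le\sigma^2a^2$. By Cauchy--Schwarz, $b+\tau a'\le\sqrt{1+\tau^2}\,\sigma a=\tau a$. The bounds $b\le\tau(a-a')$ telescope. So the last reply has the form $x_i^*(x)+v_i+w_i$, where $v_i$ is parallel to $C_i$ and
\[
\|v_i\|\le\tau\dist(x,C_i),\qquad \|w_i\|\le\sigma^J\dist(x,C_i).
\]

Let $x-G$ be the average of the last replies, and let $h=x-Px$. The squared lengths of the components of $h$ parallel to the $C_i$ have average $D^2-\Psi$. Also $\ip gh=\Psi\ge\mu^2D^2$. For $D>0$, Cauchy--Schwarz therefore gives
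\[
\ip Gh\ge\Psi-\sqrt\Phi\,\big(\tau\sqrt{D^2-\Psi}+\sigma^JD\big)
\ge\Psi\Big[1-\sqrt{1+\frac{\Hs}{\mu^2D^2}}\cdot\frac{\tau\sqrt{1-\mu^2}+\sigma^J}{\mu}\Big].
\]
The bracket is nondecreasing in $D$. Without the term $\sigma^J$, it is positive exactly when $D>\sqrt{1-\mu^2}\,R$.

Fix $r'$ strictly between $\sqrt{1-\mu^2}\,R$ and $r$. For $J$ large, there is $c>0$ such that $\ip Gh\ge cD^2$ whenever $D\ge r'$. Moreover, for a constant $C$,
\[
\|G\|\le(2+\tau)\sqrt{\Hs+D^2}\le C\max\{D,r'\}.
\]
The server replaces $x$ by $x-\eta G$, with $\eta=\min\{c/C^2,\ (r-r')/(Cr')\}$, and repeats. If $D\ge r'$, this multiplies $D^2$ by at most $1-\eta c$. If $D<r'$, the new distance is at most $r$.
\end{proof}

\subsection{Theorem of Server Momentum}\label{app:momentum}

\begin{proof}[Proof of Theorem~\ref{thm:momentum}]
If $\mu\ge1/3$, then $\beta=0$ and $\lambda\ge(\mu-\sigma)/3$, so~\eqref{eq:main} follows from Theorem~\ref{thm:fedavg}. In Steps 1--4, assume $\mu<1/3$, so that $\beta=1-3\mu$. Put
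\[
\gamma=\frac\mu2,\qquad\theta=\frac{\sigma^2}{\mu^2},\qquad\bar\theta=1-\theta=\frac{\lambda}{\mu^2},
\]
and define
\[
a_t=D(y_t)^2,\qquad b_t=a_t-R^2,\qquad q_t=\|y_t-y_{t-1}\|^2,\qquad S_t=\Psi(y_t)-\mu^2a_t .
\]
By Lemma~\ref{lem:reg}, $S_t\ge0$.

\textit{Step 1: Energy and distance inequalities.}
Fix $t$. Write $x=x_t$, $y=y_t$, $y'=y_{t+1}=x-G$ and $g=g(x)=G-e$. Put
\[
u=y'-y,\qquad h=x-Px,\qquad h'=y'-Px=h-G,
\]
and let $p=\|x-y\|^2=\beta^2q_t$ and $q=\|u\|^2=q_{t+1}$. Since $G+u=x-y$,
\begin{equation}\label{eq:Gu}
2\ip Gu=p-q-\|G\|^2,\qquad\|G\|^2\le2p+2q .
\end{equation}
By~\eqref{eq:smooth},
\begin{equation}\label{eq:step}
\Psi(y')-\Psi(x)\le-2\ip gG+\|G\|^2=-\|G\|^2+2\ip eG .
\end{equation}
Add the convexity inequality $\Psi(x)-\Psi(y)\le2\ip g{x-y}$ and use~\eqref{eq:Gu}. This gives
\begin{equation}\label{eq:energy}
\Psi(y')\le\Psi(y)+p-q-2\ip eu .
\end{equation}
Since $2\ip Gh=\|h\|^2-\|h'\|^2+\|G\|^2$, Assumption~\ref{as:reg} reads
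\[
\Psi(x)\le(1-\mu^2)\|h\|^2-\|h'\|^2+\|G\|^2-2\ip eh .
\]
Add $\bar\theta$ times~\eqref{eq:step}. With $w=\theta h+\bar\theta h'=h'+\theta G$, we get
\begin{equation}\label{eq:distance}
\theta\Psi(x)+\bar\theta\Psi(y')\le(1-\mu^2)\|h\|^2-\|h'\|^2+\theta\|G\|^2-2\ip ew .
\end{equation}

\textit{Step 2: Bounding the error.}
Young's inequality and~\eqref{eq:error} give
\begin{align}
-2\ip e{u+\gamma w}&\le\frac{\gamma}{\mu^2}\|e\|^2+\frac{\mu^2}{\gamma}\|u+\gamma w\|^2\notag\\
&\le\gamma\theta\Psi(x)+\gamma\lambda R^2+2\mu q+2\mu^2\ip wu+\gamma\mu^2\|w\|^2 .\label{eq:young}
\end{align}
By convexity, $\|w\|^2\le\theta\|h\|^2+\bar\theta\|h'\|^2$. Since $h'-u=y-Px$ has squared length at least $a_t$, we have $2\ip{h'}u\le\|h'\|^2-a_t+q$. With~\eqref{eq:Gu}, this yields
\[
2\ip wu\le\|h'\|^2-a_t+\bar\theta q+\theta p-\theta\|G\|^2 .
\]
Add~\eqref{eq:energy} to $\gamma$ times~\eqref{eq:distance}, and insert~\eqref{eq:young} and these two bounds. The terms in $\Psi(x)$ cancel, leaving
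\begin{equation}\label{eq:sum}
(1+\gamma\bar\theta)\Psi(y')+\big[\gamma-\mu^2(1+\gamma\bar\theta)\big]\|h'\|^2
\le S_t+\gamma(1-\lambda)\|h\|^2+\gamma\lambda R^2+E,
\end{equation}
where
\[
E=(1+\mu^2\theta)\,p-(1-2\mu-\mu^2\bar\theta)\,q+\theta(\gamma-\mu^2)\|G\|^2 .
\]

\textit{Step 3: A scalar recursion.}
Since $\mu<1/3$, the bracket in~\eqref{eq:sum} is nonnegative. Also $\|h'\|^2\ge a_{t+1}$. So the left side of~\eqref{eq:sum} is at least $(1+\gamma\bar\theta)S_{t+1}+\gamma a_{t+1}$.

By~\eqref{eq:Gu}, $\theta(\gamma-\mu^2)\|G\|^2\le\theta(\mu-2\mu^2)(p+q)$. Since $\mu^2\bar\theta+\mu\theta\le\mu$, it follows that
\[
E\le(1+\mu)p-(1-3\mu)q=(1+\mu)\beta^2q_t-\beta q_{t+1}.
\]
Finally, $x=(1+\beta)y_t-\beta y_{t-1}$ and $\|y_{t-1}-Py_t\|^2\ge a_{t-1}$, so
\[
\|h\|^2\le\|x-Py_t\|^2\le(1+\beta)a_t-\beta a_{t-1}+\beta(1+\beta)q_t .
\]
After these substitutions, the total coefficient of $q_t$ is at most $(1+\mu)\beta^2+\mu\beta=(1-\mu-3\mu^2)\beta$. Subtracting $\gamma R^2$ from both sides of~\eqref{eq:sum}, we obtain
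\begin{equation}\label{eq:rec}
\gamma b_{t+1}+(1+\gamma\bar\theta)S_{t+1}+\beta q_{t+1}
\le\gamma(1-\lambda)\big[(1+\beta)b_t-\beta b_{t-1}\big]+S_t+(1-\mu)\beta q_t .
\end{equation}

\textit{Step 4: Solving the recursion.}
Under the substitution $\zeta=1-s$, the characteristic polynomial $\zeta^2-(1-\lambda)\big((1+\beta)\zeta-\beta\big)$ becomes
\[
s^2-\Sigma s+\lambda,\qquad \Sigma=3\mu+\lambda(1+\beta)\in[3\mu,4\mu].
\]
This is positive at $s=0$. At $s=\frac25\mu\bar\theta$, it is at most $\lambda(\frac4{25}-\frac65+1)<0$. So it has real roots with $0<s_1<\frac25\mu\bar\theta<s_2\le4\mu$, and
\[
s_1=\frac{\lambda}{s_2}\ge\frac{\mu-\sigma}4,\qquad s_2-s_1=\Sigma-2s_1\ge2\mu .
\]
Put $\zeta_j=1-s_j$. Then $\zeta_1\ge1-\mu$, and $\zeta_2\ge0$ because $\zeta_1\zeta_2=(1-\lambda)\beta$. Since $\mu\bar\theta\le1/2$, we also have
\[
\zeta_1(1+\gamma\bar\theta)\ge\big(1-\tfrac25\mu\bar\theta\big)\big(1+\tfrac12\mu\bar\theta\big)\ge1 .
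\]
Define
\[
\mathcal L_t=\gamma(b_t-\zeta_2b_{t-1})+(1+\gamma\bar\theta)S_t+\beta q_t .
\]
The first term on the right of~\eqref{eq:rec} equals $\gamma[(\zeta_1+\zeta_2)b_t-\zeta_1\zeta_2b_{t-1}]$. Since $S_t,q_t\ge0$, it follows that $\mathcal L_{t+1}\le\zeta_1\mathcal L_t$. Initially $q_0=0$ and $b_{-1}=b_0\le a_0$, so $\mathcal L_0\le2\mu^2a_0+2S_0=2\Psi(x_0)$. Hence
\[
\mathcal L_t\le2\Psi(x_0)\,\zeta_1^t\qquad\text{and}\qquad b_t\le\zeta_2b_{t-1}+\frac{4\Psi(x_0)}{\mu}\,\zeta_1^t .
\]
We have $b_0\le\Psi(x_0)/\mu^2$, $\zeta_2\ge0$ and $\zeta_1-\zeta_2\ge2\mu$. Induction on $t$ now gives
\begin{equation}\label{eq:bt}
b_t\le\frac{2\Psi(x_0)}{\mu^2}\,\zeta_1^t ,
\end{equation}
which proves~\eqref{eq:main}.

\textit{Step 5: Perfect fitting.}
Suppose a perfect fit exists. Then $R=0$ and $\Phi=\Psi\le D^2$. If $\mu\ge1/4$, the bound on $\Phi(y_t)$ follows directly from~\eqref{eq:main}.

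If $\mu<1/4$, then $\beta>1/4$ and $\zeta_1\ge9/10$. Since $D$ is $1$-Lipschitz, $a_{t-1}-a_t\le2\sqrt{a_{t-1}q_t}$. Therefore
\[
S_t\le\mathcal L_t+\gamma(a_{t-1}-a_t)-\beta q_t
\le\mathcal L_t+\mu\sqrt{a_{t-1}q_t}-\tfrac14q_t
\le\mathcal L_t+\mu^2a_{t-1}.
\]
With~\eqref{eq:bt}, this gives $\Phi(y_t)=S_t+\mu^2a_t\le6\,\Phi(x_0)\zeta_1^{t-1}\le7\,\Phi(x_0)\zeta_1^t$ for $t\ge1$.
\end{proof}

\end{document}
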